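# ONE HEAD SUFFICES: SECOND-ORDER LEARNING OF BALANCED ORTHOGONAL MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theory of attention should say which parts of an architecture are needed to learn a relation between tokens. In a balanced orthogonal mixture, a context token indicates which of two signed signal tokens carries the label. Existing guarantees for three-stage gradient flow on this task give each of two ReLU neurons a private attention head, and rely on the heads moving in opposite directions. We ask whether the neurons can share one head. The two attention gradients then cancel, and the infinite-width network never learns. For $K\ge3$ components, the small score matrices that solve the task are also confined to a thin cusp. We prove that sufficiently wide finite networks nevertheless learn. For every $K\ge2$, every positive bias, and every positive first-stage duration, the risk tends to zero with high probability. The mechanism differs from that of two heads: the context becomes the query, and the label is recovered from the curvature of softmax. We compute the learned margin, which is quadratic in the score size, and show that this order is optimal for one head. At each fixed initialization scale, we also determine the least training time up to an additive term that is bounded in the width.

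**Keywords:** Single-head attention; Token correspondence; Gradient flow; Margins; Symmetry breaking.

## 1 INTRODUCTION

To resolve two contradictory signals, a network has to learn which one belongs to the present context. Yang et al. (2025) studied this problem for two mixture components, using a two-head Transformer trained in three stages. Anonymous (2027) extended the guarantee to every fixed number $K$ of components. In both works, one ReLU neuron votes for each label and reads only its own head.

This wiring drives the analysis. One head raises the score between a context key and its matching signal query, and the other lowers it. The difference between their outputs reveals the label at first order in the scores.

In an ordinary Transformer block, all neurons read the same attention output. If the two heads are identified, their initial gradients cancel exactly (Anonymous, 2027, equation (25)). The symmetric trajectory around which the two-head proof is built becomes stationary. Does the same algorithm still learn? We show that it does.

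**Contributions.** *A learning guarantee with one head.* With the data, initialization law, and objectives unchanged, one head reaches vanishing risk for every $K\ge2$ (Theorem 4.1). Stage 1 need not last until the gate crossing that the two-head theorem requires.

*A second-order solution with a margin of optimal order.* We identify the learned scores and the leading coefficient of their margin. Any single head has margin at most quadratic in its scores. For $K\ge3$, a successful head must also satisfy linear constraints to quadratic precision (Proposition 4.2). Thus leaving the stationary point is not enough for learning. We show that a symmetry of the flow supplies the required precision.

*The cost of sharing.* At width $m$ and initialization scale $\omega$, the best stopping rule needs time $\log m/(2\lambda\omega^2)$, up to a term bounded in $m$, for an explicit $\lambda$ (Theorem 4.3). For a short first stage, the constant in the risk tail has a heavy-tailed limit law (Corollary 4.4).

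### 1.1 Related work

**Staged mixture classification.** The closest result is Theorem 4.1 of Anonymous (2027). With two private heads, it gives training time $O(\log(1/\omega))$, a margin linear in the score size, and a sufficient width independent of $\omega$. We take the setting, zero-score readout path, and Gram equations from that work, and prove the estimates we need directly. Li et al. (2025) treat several components with single-head experts, which a trained router specializes to different components.

**One head versus two.** Tesfaye et al. (2026) prove that one attention-only head cannot solve endpoint selection on graphs with cycles, whereas two can. Gabet et al. (2026) find a single-head obstruction in Gaussian-mixture denoising. These results concern representation. For our task, one head both represents and learns a solution.

**Escape from symmetric states.** Logarithmic exit times from unstable equilibria are classical (Kifer, 1981), and related delays occur in online learning (Ben Arous et al., 2021). Bordelon et al. (2024) show that heads become identical in a limit of infinite key dimension. Sagitova et al. (2026) obtain a head-specialization time logarithmic in the input dimension. Xu et al. (2026) relate weak recovery in attention to symmetry breaking. Our escape estimate uses this familiar mechanism. The additional work is to show that the escaped features separate the data and that the ReLU readout finds a separator.

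**Readout margins.** Margin maximization is known for linear models (Soudry et al., 2018) and, after separation and in a local sense, for homogeneous networks (Lyu & Li, 2020). Anonymous (2027) obtains the exact risk tail once all gates are active. Our argument allows gates to close.

## 2 SETTINGS

### 2.1 Data distribution and notation

Let $c_1,\dots,c_K,v_1,\dots,v_K$ be orthonormal, with span $U$, and put $c_\Sigma=\sum_kc_k$ and $v_\Sigma=\sum_kv_k$. Parameter components orthogonal to $U$ neither move nor affect the output, so we work in $U$. The $N=4K(K-1)$ equally likely types are
$$X=[x_1,x_2,x_3]=[c_k,\,yv_k,\,\epsilon v_j],\qquad k\ne j,\quad y,\epsilon\in\{\pm1\}.$$
The label is $y$. A type is *consistent* if $\epsilon=y$ and a *conflict* otherwise. Write $x=x_1+x_2+x_3$. The averages over all types and over conflicts are $\mathbb E$ and $\mathbb E_{\rm cf}$.

Subscripts $C,V$ denote context and signal blocks. Norms are Euclidean or Frobenius. Unless stated otherwise, $C$, $O(\cdot)$, and $\lesssim$ depend only on $K$, the bias $b$, the first-stage duration $T_1$, and the failure probability $\delta$.

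### 2.2 Architecture, objectives, and gate convention

There is one pair of factors $W_K,W_Q$ with $m$ rows, and one readout $W=(w_+,w_-)$. Set
$$P=W_K^\top W_Q,\qquad Z=Z_P(X)=\sum_{i=1}^3X\operatorname{softmax}(X^\top Px_i),$$
$$g_\pm=\langle w_\pm,Z\rangle+b,\qquad f=\operatorname{ReLU}(g_+)-\operatorname{ReLU}(g_-).$$
Let $\ell(s)=\log(1+e^{-s})$ and $q=-\ell'$. The objectives are $R_{\rm full}=\mathbb E\,\ell(yf)$ and $R_{\rm conf}=\mathbb E_{\rm cf}\,\ell(yf)$. The margin of the head is
$$\gamma(P)=\max_{\|W\|\le1}\min_X\,y\big\{\operatorname{ReLU}\langle w_+,Z\rangle-\operatorname{ReLU}\langle w_-,Z\rangle\big\}.$$

A *trajectory* is a locally absolutely continuous curve satisfying the gradient equation almost everywhere, where each occurrence of $\operatorname{ReLU}'(0)$ may take any value in $[0,1]$. This class includes the strict trajectories of Anonymous (2027) and also permits sliding along a gate boundary. Existence and uniqueness below refer to this larger class.

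## 3 THREE-STAGE TRAINING ALGORITHM

Start from $W=0$ and independent $\mathcal N(0,\omega^2/m)$ factor entries. Each stage inherits all parameters from the previous one.

> **Algorithm 1** (the protocol of Yang et al., 2025, with one head)
> 1. Run gradient flow in $W$ on $R_{\rm full}$ for time $T_1$.
> 2. Run gradient flow in $(W_K,W_Q)$ on $R_{\rm conf}$ for time $T_2$.
> 3. Run gradient flow in $W$ on $R_{\rm full}$. Call its risk after time $t$ in this stage $R_3(t)$.

**Stage clocks.** At $P=0$, the readout path $\overline W(t)$ is $\bar w_\pm=\mu c_\Sigma\pm\beta v_\Sigma$. Here $\mu(0)=\beta(0)=0$ and
$$(\dot\mu,\dot\beta)=\begin{cases}(0,1)\,q(4\beta)/K,&t<T_0,\\(1,2)\,q(b+\mu+2\beta)/(4K),&t>T_0,\end{cases}\qquad T_0=K\Big[\frac b2+\frac{e^{2b}-1}4\Big].\tag{1}$$
Outside Appendices A and B, $\beta$ means $\beta(T_1)>0$. Let $\nu$ be the unique root in $(0,1)$ of
$$(1-\nu)\big(1+(K-1)\nu\big)=K\beta\nu,\tag{2}$$
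and define
$$\lambda=\frac{2\beta\nu}{9K},\qquad\theta=\frac{1-\nu}{1+(K-1)\nu}\in(0,1),\qquad E_k=\Big(v_k-\theta\sum_{j\ne k}v_j\Big)c_k^\top.$$
For a small $c_0>0$, the target score size and the deterministic clock are
$$z=c_0\omega^4,\qquad T_*=\frac{\log(c_0\omega^2\sqrt m)}{\lambda\omega^2}.$$

## 4 MAIN RESULTS

### 4.1 Learning with one head

**Theorem 4.1 (One-head staged learning).** *Fix $K\ge2$, $b>0$, $T_1>0$, and $\delta\in(0,1)$. There are $c_*,C>0$ with the following property. Suppose*
$$0<\omega\le1,\qquad0<c_0\le c_*,\qquad m\ge3,\qquad\sqrt m/\log^2m\ge(c_0\omega^2)^{-3}.\tag{3}$$
*With probability at least $1-\delta$, Algorithm 1 with $T_2=T_*$ has a unique trajectory, and:*

*(i) The learned score satisfies $\|P-z\sum_k\xi_kE_k\|\le Cz^2$, for random amplitudes with $C^{-1}\le|\xi_k|\le C$.*

*(ii) Its margin is positive and equals*
$$\gamma=z^2\Big[\frac{5(1-\theta^2)}{54\sqrt{2K}}\min_{k\ne j}(\xi_k^2+\xi_j^2)+O(c_0)\Big].$$

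*(iii) For all $t>0$, $R_3(t)\le C/(z^4t)$. Moreover, $tR_3(t)\to\gamma^{-2}$.*

The leading two-head score lies in the $CV$ block, with the context as key. Here it lies in the $VC$ block, with the context as query. On a conflict, the matching token receives logit about $yz\xi_k$, and the distractor about $\theta yz\xi_k$. The matching logit is larger in absolute value. Convexity of the exponential therefore favors the matching token after averaging over $y$, whichever sign $\xi_k$ has. Stage 3 cancels the larger term that is odd in $y$ and exposes this advantage.

### 4.2 Geometry of one-head solutions

**Proposition 4.2 (Quadratic margin and cusp).** *There is $C_K$ such that $\gamma(P)\le C_K\|P\|^2$ for every $P$. If some readout classifies all types correctly using $Z_P$, then*
$$|(v_j-v_l)^\top Pc_k|\le C_K\|P\|^2\qquad\text{for all distinct }j,k,l.$$

The margin in Theorem 4.1 therefore has optimal order for its score size. For $K\ge3$, no open cone of scores solves the task near the origin.

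### 4.3 Optimal training time

Let $\mathcal T_\varepsilon$ be the infimum of $T_2+t$ over all runs from the given initialization with $R_3(t)\le\varepsilon$. In particular, $T_2$ may depend on the draw.

**Theorem 4.3 (Cost of sharing).** *Fix $K,b,T_1,\delta$ and $0<\varepsilon<\frac12\log2$. There is $C$, depending on these parameters, such that for $0<\omega\le1$ and $m\ge C$, with probability at least $1-\delta$,*
$$\mathcal T_\varepsilon\ge\frac{\log m}{2\lambda\omega^2}-\frac C{\omega^2}.$$
*If (3) holds with $c_0=c_*$, then on the same event*
$$\mathcal T_\varepsilon\le\frac{\log m}{2\lambda\omega^2}+\frac C{\omega^{16}}.$$
*At the infinite-width initialization $P=0$, $W_K^\top W_K=W_Q^\top W_Q=\omega^2I$, one has $\mathcal T_\varepsilon=\infty$.*

Equation (2) gives $1/(2\lambda)\ge9(K-1)$. For $K\ge3$, equality holds at $\beta=K/(2K-4)$. As $K$ grows, $1/(2\lambda)$ has order $K$, $K^{3/2}$, or $K^2$ for fixed $\beta<1$, $\beta=1$, or $\beta>1$, respectively. A longer first stage can thus increase this coefficient by a factor of order $K$.

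Adding shared heads does not remove the delay. If both neurons read $H^{-1/2}(Z_{P_1},\dots,Z_{P_H})$ for a fixed $H\ge2$, the lower bound holds with $\lambda$ replaced by $2\beta/(9KH)$ (Appendix F).

**Corollary 4.4 (Random risk constant).** *Suppose $T_1<T_0$, and let $c_0\to0$ subject to (3). For some constants $\sigma,\sigma'>0$ and $\zeta\sim\mathcal N(0,I_K)$,*
$$\xi\Rightarrow\sigma\zeta,\qquad z^4\lim_{t\to\infty}tR_3(t)\Rightarrow\sigma'\Big[\min_{k\ne j}(\zeta_k^2+\zeta_j^2)\Big]^{-2}.$$
*The last variable has infinite mean.*

## 5 PROOF OUTLINE

Appendix A replaces the readout risk by a convex function, which agrees with it while each type's correct neuron is active. This avoids tracking individual gate crossings.

The amplitudes $\xi_k$ have two sources of the same order: the initial scores and the Stage 1 readout error. These could cancel. Appendix B finds a score direction that Stage 1 does not detect at first order, although it shifts every amplitude. This yields a small-ball bound.

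Appendix C follows Stage 2 to second order. By symmetry, the quadratic correction changes the output on a conflict $(k,j)$ by a multiple of $\xi_k^2-\xi_j^2$. The readout can cancel such a difference, which gives the separator in Appendix D.

Appendix E shows that the correct neurons survive Stage 3. A reflection inequality controls them until every margin is positive. From then on, positivity of the margins keeps them active. Appendix F assembles the results.

## 6 DISCUSSION AND CONCLUSION

Private heads are unnecessary for learning these mixtures. They provide a margin linear in the scores and a training time bounded in the width. A shared head provably loses both properties, but still reaches zero risk.

Our sufficient width is of order $\omega^{-12}$ up to logarithms, whereas the two-head width is uniform in $\omega$. We do not prove that such growth is necessary. We also do not analyze Stage 2 beyond small scores, or quantify the dependence of $C$ and $c_*$ on $K$.

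## A CONVEX READOUT FLOW

Put $S=w_++w_-$, $D=w_+-w_-$, and $M=y\langle D,Z\rangle$. Then
$$g_{\pm y}=b+\tfrac12\langle S,Z\rangle\pm\tfrac12M.$$
Call $g_y$ the *correct gate*, and define
$$\widetilde M=g_y-\operatorname{ReLU}(g_{-y})=\min\{M,g_y\},\qquad\widetilde R=\mathbb E\,\ell(\widetilde M).$$
The function $\widetilde R$ is convex in $W$, because $\widetilde M$ is concave and $\ell$ is convex and decreasing. Its subgradient flow, the *convex flow*, is
$$\dot S=\mathbb E[q(\widetilde M)(1-\rho)Z],\qquad\dot D=\mathbb E[q(\widetilde M)(1+\rho)yZ],\tag{4}$$
where $\rho\in\partial\operatorname{ReLU}(g_{-y})\subseteq[0,1]$ for each type.

Where all correct gates are positive, $\widetilde R=R_{\rm full}$ and (4) is the actual equation. Hence, as long as the convex flow keeps them positive, it is the unique actual trajectory.

We use the following standard facts (Brézis, 1973, Chapter III). The subgradient flow of a finite convex function exists globally and is unique. Its right derivative, written $\dot W$, is everywhere a negative subgradient and has nonincreasing norm. The function decreases at rate $\|\dot W\|^2$ almost everywhere. Consequently,
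$$\|\dot W(t)\|^2\le\widetilde R(W(0))/t,\qquad\|W(t)-W(0)\|^2\le t\,\widetilde R(W(0)).\tag{5}$$

Let $W,W'$ be convex flows for features $Z,Z'$, and set $\Delta=\widetilde R'-\widetilde R$. Adding the two subgradient inequalities gives
$$\tfrac12\tfrac d{dt}\|W-W'\|^2\le\Delta(W)-\Delta(W').\tag{6}$$
At every readout $\widehat W$, we also have $|\Delta(\widehat W)|\le2\max_{X,\pm}|\langle\hat w_\pm,Z'-Z\rangle|$.

Substituting $Z=x$ in (4) verifies (1). On that path, the conflict gates equal $b+\mu$ and the consistent gates equal $b+\mu\pm2\beta$. Since $\beta\le b/2+2\mu$, all correct gates are $\gtrsim1+\|\overline W\|$. The norm $\|\overline W(t)\|$ is nondecreasing and $O(\log(2+t))$.

**Lemma A.1 (Shadowing).** *There is $h_0>0$ with the following property. Suppose $\max_X\|Z-x\|\le h$, $\|W(0)-\overline W(t_0)\|\le h$, and $h(1+t)\le h_0$. Then the convex flow has positive correct gates on $[0,t]$, and*
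$$\sup_{s\le t}\|W(s)-\overline W(t_0+s)\|\lesssim\sqrt{h(1+t)}\,\big(1+\|\overline W(t_0+t)\|\big).$$

*Proof.* By (6), the supremum $E$ satisfies $E^2\le h^2+Cht(\|\overline W(t_0+t)\|+E)$. This gives the bound. At time $t$, each gate differs from its reference value by at most $3E+h\|\overline W(t_0+t)\|$. For small $h_0$, this is less than every correct reference gate. The same argument applies at earlier times. ∎

## B STAGE 1 AND AN UNDETECTED SCORE DIRECTION

Write $Z=\sum_iL_ix_i$. Differentiating softmax at zero gives
$$L_i=1+\tfrac13x_i^\top Px-\tfrac19x^\top Px+O(\|P\|^2).\tag{7}$$
Let $P^\circ$ have $CV$ block $2I-\mathbf1\mathbf1^\top$, twice that matrix as its $VC$ block, and zero diagonal blocks. The three numbers $x_i^\top P^\circ x$ are $y-\epsilon$, $2y$, and $-2\epsilon$. Therefore
$$\frac d{ds}Z_{sP^\circ}\Big|_{s=0}=\tfrac23(v_k-v_j)\,\mathbf 1\{\epsilon=y\}.\tag{8}$$
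This vector is orthogonal to $\bar w_\pm(t)$ and averages to zero over $(k,j)$.

**Lemma B.1.** *Let $W_P$ be the convex flow from zero with features $Z_P$. Suppose $h$ is small and $\|P\|,|s|\le h$. On $[0,T_1]$, $W_P$ is the unique trajectory, and*
$$\|W_P-\overline W\|=O(h),\qquad\|W_{P+sP^\circ}-W_P\|=O(h^{3/2}).$$

*Proof.* Lemma A.1 gives uniqueness and $E:=\sup_{[0,T_1]}\|W_P-\overline W\|=O(\sqrt h)$.

The only reference gate value that can vanish is $b+\mu-2\beta$. It decreases at a rate bounded below on $[0,T_1]$. Outside a time window of length $O(E+h)$, all gates therefore have their reference signs along the segment from $W_P$ to $\overline W$, for both feature families.

At such times, $\Delta$ is smooth along the segment with gradient $O(h)$. Inside the window, use $|\Delta|=O(h)$. Integrating (6) gives $E^2\lesssim hE+h(E+h)$, so $E=O(h)$.

Now compare $P$ and $P+sP^\circ$. The segment between their readouts is within $O(h)$ of $\overline W$, and the window has length $O(h)$. By (8), the two feature families give gate values differing by $O(h^2)$ along this segment. Thus $|\Delta|=O(h^2)$, and the window contributes $O(h^3)$ to the integral of (6).

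Outside the window, let $\Phi(\widehat W,P)$ be the smooth gradient formula for the reference gate pattern. Along the segment,
$$\nabla\Delta=s\,\partial_P\Phi(\overline W,0)[P^\circ]+O(h^2).$$
The displayed derivative vanishes. The logistic weights have zero derivative by the orthogonality in (8). They depend only on $(y,\epsilon)$, so the feature derivatives average to zero. These times also contribute $O(h^3)$, proving the second bound. ∎

## C FACTORIZED ATTENTION TO SECOND ORDER

### C.1 Expansion of the conflict risk

For three logits,
$$\frac{e^{s_2}-e^{s_3}}{\sum_ie^{s_i}}=\tfrac13(s_2-s_3)+\tfrac1{18}(s_2^2-s_3^2)-\tfrac19s_1(s_2-s_3)+O(\|s\|^3).$$
Put $r=P_{VC}$ and $V=P_{VV}$. On a conflict, the three queries have logits
$$\big((P_{CC})_{kk},\,yr_{kk},\,-yr_{jk}\big),\quad\big(y(P_{CV})_{kk},\,V_{kk},\,-V_{jk}\big),\quad\big(-y(P_{CV})_{kj},\,-V_{kj},\,V_{jj}\big).$$
With $\alpha_{kj}(P)=V_{kk}-V_{jj}+V_{jk}-V_{kj}$, summation gives
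$$\Psi:=y\langle v_\Sigma,Z\rangle=\tfrac y3(r_{kk}+r_{jk})+\tfrac13\alpha_{kj}+\tfrac1{18}(r_{kk}^2-r_{jk}^2)+\Psi_2+O(\|P\|^3).\tag{9}$$
The quadratic form $\Psi_2$ consists of terms odd in $y$ and of $(V_{kk}^2-V_{jj}^2+V_{kj}^2-V_{jk}^2)/18$. It has mean zero, and it vanishes when $P$ has only a $VC$ block.

Let $\overline D=2\beta v_\Sigma$ and $F(P,D)=\mathbb E_{\rm cf}\,\ell(M)$. This is $R_{\rm conf}$ while all conflict gates are positive. Since $\ell(s)=\log2-s/2+s^2/8+O(s^4)$,
$$F(P,\overline D)=\log2+F_2(P)+O(\|P\|^3),$$
$$F_2=\frac\beta{18}\,\mathbb E_{k\ne j}\big[\beta(r_{kk}+r_{jk})^2+\beta\alpha_{kj}^2-r_{kk}^2+r_{jk}^2\big].\tag{10}$$
In particular, $\nabla_PF(0,\overline D)=0$. Write
$$-2\nabla_PF(P,\overline D)=\mathcal LP+\mathcal Q(P)+O(\|P\|^3),$$
with $\mathcal L$ self-adjoint and $\mathcal Q$ quadratic. If $\bar r_k$ is the mean of $r_{jk}$ over $j\ne k$, then the $VC$ entries of $\mathcal LP$ in positions $(k,k)$ and $(j,k)$ are
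$$-\frac{2\beta}{9K}\big[(\beta-1)r_{kk}+\beta\bar r_k\big],\qquad-\frac{2\beta}{9K(K-1)}\big[\beta r_{kk}+(\beta+1)r_{jk}\big].$$
Equation (2) gives $\beta(1-\theta)=1-\nu=\theta(1+(K-1)\nu)$. Hence $\mathcal LE_k=\lambda E_k$.

The form $F_2$ is nonnegative on the codimension-$K$ subspace where every $r_{kk}=0$. All other eigenvalues of $\mathcal L$ are therefore nonpositive. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{E_k\}$.

**Symmetry.** Let $O$ be a simultaneous permutation of components or a reflection $c_k\mapsto-c_k$. We have $Z_{OPO^\top}(X)=OZ_P(O^\top X)$ and $Z_P(-X)=-Z_P(X)$. Thus the substitution
$$(P,D)\mapsto(OPO^\top,OD)\tag{11}$$
permutes the values $M$ among conflicts and among consistent types. It fixes $\overline D$, so $\mathcal L$, $\mathcal Q$, and $\Pi$ commute with conjugation by $O$.

### C.2 The random amplitudes

Set $\eta=m^{-1/2}$ and
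$$p=P/\omega^2,\qquad A=W_K^\top W_K/\omega^2,\qquad B=W_Q^\top W_Q/\omega^2,\qquad G=p(0)/\eta.$$
Let $W^1=W_{P(0)}(T_1)$, with difference $D^1$. Define
$$\varphi=-2\omega^{-2}\nabla_PF(0,D^1),\qquad\Xi=\sum_k\xi_kE_k=\Pi\Big(G+\frac\varphi{\lambda\eta}\Big).\tag{12}$$

**Lemma C.1.** *For $m\ge C$ and $\omega\le1$, with probability at least $1-\delta$,*
$$\|A(0)-I\|+\|B(0)-I\|+\|p(0)\|+\|\varphi\|\lesssim\eta,$$
$$\|W^1-\overline W(T_1)\|\lesssim\omega^2\eta,\qquad1\lesssim|\xi_k|\lesssim1\quad\text{for all }k.$$

*Proof.* The first three norms have second moments $O(1/m)$. By Markov's inequality, they are at most $C_0\eta$ with probability at least $1-\delta/2$. Lemma B.1 then gives all the upper bounds.

For the lower bound, regard $\xi$ as a function of $G$. If $G$ and $G+sP^\circ$ lie in the ball of radius $C_0$, the second estimate in Lemma B.1 yields
$$\xi_k(G+sP^\circ)-\xi_k(G)=2s\,\frac{1+(K-1)\theta}{1+(K-1)\theta^2}+O(\eta^{1/2}).\tag{13}$$
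Within this ball, the set $\{|\xi_k|\le h\}$ therefore meets each line parallel to $P^\circ$ in a set of diameter $O(h+\eta^{1/2})$. By Fubini's theorem, its volume has the same bound.

Given $W_K$, the columns of $G$ are independent $\mathcal N(0,A(0))$ vectors. Their joint density is at most one when $A(0)\succeq I/2$. Taking $h$ small and $m$ large, a union bound over $k$ costs at most $\delta/2$. ∎

### C.3 The trajectory

Use time $\tau=\omega^2t$, and put $u=\eta e^{\lambda\tau}$ and $Y=(2\lambda-\mathcal L)^{-1}\mathcal Q(\Xi)$.

**Lemma C.2.** *There is a constant $u_*>0$ such that, on the event of Lemma C.1, Stage 2 is unique and smooth while $u\le u_*$. On that interval, $\|p\|\lesssim u$ and*
$$p=u\,\Xi+\omega^2u^2Y+O\big(u^3+\eta(1+\tau)^2\big).\tag{14}$$
*Moreover, $Y_{VC}=0$ and $\alpha_{kj}(Y)=\chi(\xi_k^2-\xi_j^2)$ for a constant $\chi=\chi(K,\beta)$.*

*Proof.* With $n=\omega^{-2}\nabla_PF(\omega^2p,D^1)$, the factor flow gives
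$$p'=-An-nB,\qquad A'=-np^\top-pn^\top,\qquad B'=-n^\top p-p^\top n.$$
The solution of $p_0'=\mathcal Lp_0+\varphi$ with $p_0(0)=p(0)$ satisfies
$$p_0=u\,\Xi+O(\eta(1+\tau)),\qquad\|p_0\|\le C_1u.$$

Suppose $\|p\|\le2C_1u$ up to some time with $u\le u_*$. For small $u_*$, the conflict gates stay near $b+\mu(T_1)>0$. Also $\|n\|\lesssim u$, and integration gives $\|A-I\|+\|B-I\|\lesssim\eta+u^2$. Hence
$$p'=\mathcal Lp+\varphi+\omega^2\mathcal Q(p)+O(u^3+\eta u).$$
Since $\|e^{\tau\mathcal L}\|_{\rm op}=e^{\lambda\tau}$, variation of constants gives $p-p_0=O(u^2)$. For small $u_*$, this strictly improves the assumed bound. The factors stay bounded, so the solution continues until $u=u_*$.

It follows that $\mathcal Q(p)=u^2\mathcal Q(\Xi)+O(u^3+\eta u(1+\tau))$. Apply variation of constants again, using
$$\int_0^\tau e^{(\tau-s)\mathcal L}u(s)^2\,ds=(u^2-\eta^2e^{\tau\mathcal L})(2\lambda-\mathcal L)^{-1}.$$
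This proves (14).

The map $\xi\mapsto Y$ is quadratic and equivariant under (11). Reflecting all contexts sends $\xi$ to $-\xi$, which leaves $Y$ unchanged. It also negates the $VC$ block, so $Y_{VC}=0$.

Reflecting one context leaves the $VV$ block unchanged. Thus $Y_{VV}$ is even in each $\xi_l$, and $\alpha_{kj}(Y)$ is a linear form in $(\xi_l^2)_l$. Exchanging $\xi_k$ and $\xi_j$ negates this form, so it is a multiple of $\xi_k^2-\xi_j^2$. Permutation symmetry makes the multiplier independent of the pair. ∎

At $T_*$ we have $u=c_0\omega^2$ and $\tau\le\log m/(2\lambda)$. Condition (3) bounds the error in (14) by $O(u^3)$. Since $\omega^2u^3=c_0z^2$,
$$P=z\,\Xi+z^2Y+O(c_0z^2).\tag{15}$$

## D FEATURE GEOMETRY

On a conflict, $yx=yc_k+v_k-v_j$. These vectors sum to zero over the four conflicts of each unordered pair $\{k,j\}$. Together they span $v_\Sigma^\perp$, so
$$\max_{\rm conflicts}|\langle D',x\rangle|\gtrsim\operatorname{dist}(D',\mathbb Rv_\Sigma)\qquad(D'\in U).\tag{16}$$

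### D.1 The learned margin

Put $\kappa=\frac5{108}(1-\theta^2)$ and $\kappa_{kj}=\kappa(\xi_k^2+\xi_j^2)$. By Lemma C.1, there are constants $0<\kappa_-\le\kappa_{kj}\le\kappa_+$. Equations (7), (9), and (15) give, on conflicts,
$$\Psi=\tfrac y3(1-\theta)z\xi_k+\tfrac1{18}(1-\theta^2)z^2\xi_k^2+\tfrac\chi3z^2(\xi_k^2-\xi_j^2)+O(c_0z^2),$$
$$L_1=1-\tfrac y9(1+\theta)z\xi_k+O(z^2).$$
Define
$$D_*=v_\Sigma-\tfrac13(1-\theta)z\sum_k\xi_kc_k-\big(\tfrac\chi3+\kappa\big)z^2\sum_k\xi_k^2v_k.$$
Its context part cancels the first-order term of $\Psi$ and adds $\frac1{27}(1-\theta^2)z^2\xi_k^2$. Since $\frac1{18}+\frac1{27}=\frac5{54}$,
$$y\langle D_*,Z\rangle=\begin{cases}z^2(\kappa_{kj}+O(c_0))&\text{on conflicts},\\2+O(z)&\text{on consistent types}.\end{cases}\tag{17}$$

Take $D=D_*$ and $S=4\kappa_+z^2c_\Sigma$. This readout has norm $\sqrt{K/2}+O(z)$. Without bias, both preactivations are nonnegative on conflicts, and consistent margins are at least $1/2$. Therefore
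$$\gamma\ge z^2\big(\sqrt{2/K}\min\kappa_{kj}-O(c_0)\big)>0.$$

Conversely, a maximizer in the definition of $\gamma$ has $M\ge\gamma$ on every type and $\|D\|\le\sqrt2$. Write $D=aD_*+D'$ with $D'\perp D_*$. Then $|a|\le\sqrt{2/K}+O(z)$, and on conflicts
$$M=az^2(\kappa_{kj}+O(c_0))+y\langle D',x\rangle+O(z\|D'\|).$$
The middle term has mean zero. Positivity therefore forces each conflict value $M$ to be $O(z^2+z\|D'\|)$, and (16) gives $\|D'\|=O(z^2)$. Averaging over the four conflicts of a pair minimizing $\kappa_{kj}$ gives the matching upper bound. This proves Theorem 4.1(ii).

### D.2 Proof of Proposition 4.2

By enlarging $C_K$, assume $h=\|P\|$ is small. Since ReLU is monotone, correct classification with any common bias implies $M>0$ on every type. Normalize $\|D\|=1$, and write $D=av_\Sigma+D'$ with $D'\perp v_\Sigma$.

By (9), $\mathbb E_{\rm cf}M=O(h^2+h\|D'\|)$. Positivity gives the same bound on each conflict. Since $M=y\langle D',x\rangle+O(h)$ there, (16) yields $\|D'\|=O(h)$. Thus $|a|\gtrsim1$, and $M=O(h^2)$ on each conflict. If $\gamma(P)>0$, apply this to its maximizer to obtain $\gamma(P)=O(h^2)$.

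Subtracting the values of $M$ for the two labels gives
$$\tfrac a3(r_{kk}+r_{jk})+\langle D',c_k\rangle=O(h^2).$$
Subtract the same relation with $l$ in place of $j$ to finish. ∎

## E READOUT CONVERGENCE

Run the convex flow from $W^1$ with the features (15). Here $\|Z-x\|+\|W^1-\overline W(T_1)\|=O(z)$. Write
$$D=aD_*+D',\quad D'\perp D_*,\qquad Q=\mathbb E\big[q(\widetilde M)\mathbf1\{\epsilon=y\}\big].$$
By (4) and (17), $a$ is nondecreasing. Initially $a=2\beta+O(z)>0$.

### E.1 Slow states

**Lemma E.1.** *Fix $B_*>0$ and put $e_0=\|\dot W\|+z+c_0az^2$. If $az^2\le B_*$ and $e_0$ is small enough, then $\|D'\|+Q\lesssim e_0$, and $\widetilde M=M$ on conflicts. The constants may depend on $B_*$.*

*Proof.* Pair the equation for $\dot S$ with $c_\Sigma$. All terms are nonnegative and $L_1\ge1/2$. Hence $q(\widetilde M)(1-\rho)=O(e_0)$ for every type.

If $\widetilde M\ne M$, then $\rho=0$, so $q(M)\le q(\widetilde M)=O(e_0)$. Thus $q(\widetilde M)=q(M)+O(e_0)$ for all types. The equation for $\dot D$ now gives
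$$\mathbb E[q(M)yx]=O(e_0).$$
Pairing with $v_\Sigma$ shows that $Q=O(e_0)$. Consequently, $\mathbb E_{\rm cf}[q(M)yZ]=O(e_0)$.

On conflicts, $M=M_0+M'+O(e_0)$, where $M_0=az^2\kappa_{kj}$ and $M'=y\langle D',Z\rangle$. Symmetry of $\kappa_{kj}$ gives $\mathbb E_{\rm cf}[q(M_0)yx]=0$. Subtracting and pairing with $D'$ yields
$$\mathbb E_{\rm cf}\big[(q(M_0)-q(M_0+M'))M'\big]\lesssim e_0\|D'\|.$$
Since $M_0$ is bounded, each summand is $\gtrsim|M'|\min\{|M'|,1\}$. By (16), $\max|M'|\gtrsim\|D'\|$. Therefore $\|D'\|\lesssim e_0$.

The conflict values $M$ are now bounded, so $q(M)\gtrsim1$. For small $e_0$, this excludes $\widetilde M\ne M$. ∎

### E.2 The correct gates remain positive

Set $B_1=b/(4\kappa_+)$. Choose $B_*>B_1$ with $\ell(B_*\kappa_-/2)<\log2/N$. Put $\Lambda=\log(1/z)$ and $t_1=z^{-1/2}$. Below, $o(1)$ tends to zero uniformly as $c_*\to0$.

**Initial interval.** Lemma A.1 gives positive correct gates on $[0,t_1]$, together with
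$$\|W(t_1)\|\lesssim\Lambda,\qquad\|S_V(t_1)\|\lesssim z^{1/4}\Lambda.$$

Let $I$ be the interval starting at $t_1$ on which $az^2\le B_*$. By (5), $\|\dot W\|\lesssim z^{1/4}$ there, so Lemma E.1 applies. Throughout $I$,
$$Q=o(1),\qquad\widetilde M=M=az^2\kappa_{kj}+o(1)\ \text{ on conflicts},\qquad\dot a\gtrsim Q+z^2.\tag{18}$$
The last inequality follows from (4) and (17). It shows that $I$ has length $O(z^{-4})$.

Recall that $g_y\ge\widetilde M$. By (18), correct gates are positive on consistent types throughout $I$, and on conflicts in $I$ once $az^2\ge B_1$. At the end of $I$, we have $\widetilde R<\log2/N$. This inequality persists and forces every $\widetilde M>0$ afterward. It remains to treat conflicts for $t\ge t_1$ with $az^2\le B_1$.

**Small conflict margins.** On this interval, $|M|\le b/2$ on conflicts. Work up to a first violation of
$$\|S\|\le z^{-1/2},\qquad\|S_V\|\le b/8.\tag{19}$$
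By (4), each $\langle S,c_k\rangle$ is nondecreasing, and it starts above $-O(z)$. Thus (19) gives $\langle S,Z\rangle\ge-b/2$ on every type. Both conflict gates are then at least $b/2$. Conflicts contribute nothing to $\dot S$, so $\|\dot S\|\le3Q$.

On consistent types, $M\ge a-1$ and $g_y\ge M/2$. Hence $Q\lesssim e^{-a/2}$. Split the interval into an initial part $I_0$, where $a\le12\Lambda$, and the remainder $I_1$. Equation (18) gives
$$\int_{I_0}Q\,dt\lesssim\Lambda,\qquad\int_{I_1}Q\,dt\lesssim z^6z^{-4}=z^2.\tag{20}$$
In particular, $\|S\|\lesssim\Lambda$.

On $I_0$, Lemma E.1 gives $D=av_\Sigma+O(z^{1/4})$. Let $W^\sharp$ have the same $D$ and $S_C$ as $W$, with $S_V$ negated. Its conflict gates are also positive, so its conflict losses are unchanged.

Let $X$ be consistent, and let $X^-$ have both signs reversed. The value of $\widetilde M$ at $(W^\sharp,X)$ differs from that at $(W,X^-)$ by $O(z^{1/4})$. For $|h|\le1$, we have $|\ell(s+h)-\ell(s)|\le3|h|q(s)$. Convexity therefore gives
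$$\tfrac12\tfrac d{dt}\|S_V\|^2=\langle\dot W,W-W^\sharp\rangle\le\widetilde R(W^\sharp)-\widetilde R(W)\lesssim z^{1/4}Q.$$
By (20), $\|S_V\|=o(1)$ on $I_0$, and $S_V$ moves by only $O(z^2)$ on $I_1$. Both bounds in (19) are strictly improved, so neither is violated.

All correct gates thus stay positive forever. The convex flow is the unique Stage 3 trajectory, and $R_3=\widetilde R$.

### E.3 The risk tail

Write $R=R_3$ and $\psi=\|\dot W\|/R$. A maximizer $\widehat W$ for $\gamma>0$ satisfies $\langle\hat w_y-\rho\hat w_{-y},Z\rangle\ge\gamma$ for all $\rho\in[0,1]$. Hence $\|\dot W\|\ge\gamma\,\mathbb Eq(\widetilde M)$. Using $\ell/(1+\ell)\le q\le\ell$, we obtain
$$\frac\gamma{1+NR}\le\psi\le C,\qquad\frac d{dt}\frac1R=\psi^2.$$
It follows that $(1+t)^{-1}\lesssim R\lesssim(\gamma^2t)^{-1}$.

Next, $\min_Xyf\le\gamma\|W\|+b$, so $R\gtrsim e^{-\gamma\|W\|}$. Also,
$$\log\frac{R(0)}{R(t)}=\int_0^t\psi^2R,\qquad\|W(t)\|\le C+\int_0^t\psi R.$$
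Together these give $\int_0^t\psi(\psi-\gamma)R\le C$. The negative part of the integrand is $O(R^2)$ and is integrable. Since $\psi\gtrsim\gamma$,
$$\int_0^\infty\frac{|\psi^2-\gamma^2|}{1+t}\,dt<\infty.$$
Kronecker's lemma yields $t^{-1}\int_0^t\psi^2\to\gamma^2$. This is $tR\to\gamma^{-2}$.

## F PROOF ASSEMBLY AND TRAINING TIME

**Theorem 4.1.** Fix the constants of Lemma C.1 first, then $u_*,\kappa_\pm,B_1,B_*$, and finally $c_*$. None depends on $\omega$ or $m$. Condition (3) makes $m$ as large as required when $c_*$ is small. On the single event of Lemma C.1, equation (15) proves (i), Appendix D.1 proves (ii), and Appendix E proves (iii). ∎

**Theorem 4.3.** The upper bound follows from Theorem 4.1(iii) with $c_0=c_*$.

For the lower bound, stop Stage 2 at any $T_2=\tau/\omega^2$, and put $u=\eta e^{\lambda\tau}$. Fix small constants $h_1\le h_0$ and then $u_1\le u_*$, depending also on $\varepsilon$. If $u\ge u_1$, then $\tau\ge\log m/(2\lambda)-C$ already.

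Otherwise, Lemmas C.1 and C.2 give the feature and readout bounds in Lemma A.1 with $h=C\omega^2u\le h_1/2$. For $t\le h_1/(2h)$, the actual flow is therefore the convex flow. Jensen's inequality, $\mathbb E_{\rm cf}\,yx=0$, and (5) give
$$R_3(t)\ge\tfrac12\ell(\mathbb E_{\rm cf}M)\ge\tfrac12\log2-Ch(1+\sqrt t)\ge\tfrac12\log2-C'h_1>\varepsilon.$$
Reaching risk $\varepsilon$ thus requires
$$\omega^2(T_2+t)\ge\frac{\log m}{2\lambda}+\frac{\log u}\lambda+\frac1{Cu}\ge\frac{\log m}{2\lambda}-C''.$$

At the infinite-width initialization, $\nabla_PF(0,\overline D)=0$, so Stage 2 is stationary. Stage 3 continues along $\overline W$, whose output is zero on every conflict. ∎

**Several shared heads.** At zero scores, the feature $H^{-1/2}(x,\dots,x)$ is an isometric copy of $x$. Appendix A, the first estimate of Lemma B.1, and the initial Gram and readout bounds of Lemma C.1 therefore apply, with constants depending also on $H$.

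At the reference readout, a conflict has $M=(2\beta/H)\sum_i\Psi(P_i)$. By (9), the risk has no linear term, and its quadratic part is at least $-\frac\beta{18KH}\sum_i\|P_i\|^2$. Thus $\mathcal L\preceq2\beta/(9KH)$. The estimate $\|p\|\lesssim u$ in Lemma C.2 uses only such an upper bound on $\mathcal L$. The preceding lower-bound argument then applies with this rate. ∎

**Corollary 4.4.** If $T_1<T_0$, all gates stay positive during Stage 1 for small $P(0)$. Hence $D^1$ is smooth in $P(0)$ and equivariant under (11). By (12), $\xi=\mathsf TG+O(\eta)$ for bounded $G$, where $\mathsf T$ is a fixed equivariant linear map.

Since $A(0)\to I$ in probability, $G$ converges in law to a standard Gaussian matrix. The limit of $\xi$ is therefore a centered Gaussian invariant under signed permutations. Its covariance is $\sigma^2I$, and $\sigma>0$ by (13).

Theorem 4.1(ii)–(iii), applied with arbitrarily small $\delta$, gives the second limit. Finally, $\Pr(\zeta_1^2+\zeta_2^2\le s)=1-e^{-s/2}$, so $(\zeta_1^2+\zeta_2^2)^{-2}$ already has infinite mean. ∎
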